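# Exact conditions on the resolvent parameters for a variational inclusion with a fixed point constraint in infinite-dimensional Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a real Hilbert space, let $M$ be maximal monotone, let $A$ be monotone and uniformly continuous on bounded sets, and let $T$ be nonexpansive. Suppose that some fixed point of $T$ solves $0\in Au+Mu$. We ask when the nearest common solution can be approximated if the $n$th evaluation of the resolvent of $M$ has a prescribed parameter $\lambda_n>0$. Put $\gamma_n=\min\{\lambda_n,1/\lambda_n\}$. We give a hybrid projection scheme that converges strongly if $\sum\gamma_n=\infty$. When $M$ is a subdifferential, $\sum\sqrt{\gamma_n}=\infty$ is enough. In infinite dimensions, each condition is necessary for its class of operators: if it fails, no method that sees $M$ only through these evaluations converges for all data, even weakly. In separable spaces this includes randomized methods.

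## 1. Introduction

Throughout, $H$ is a real Hilbert space, $A:H\to H$ is monotone and $M:H\to2^H$ is maximal monotone. We write $VI(H,A,M)$ for the solution set of the variational inclusion
$$0\in Au+Mu. \tag{1.1}$$
Given $T:H\to H$ with fixed point set $F(T)$, we seek the point of
$$\Omega=F(T)\cap VI(H,A,M)$$
nearest to a given $x_0$.

**Two cases** will be treated.

(I) $M$ is an arbitrary maximal monotone mapping.

(II) $M=\partial\varphi$ for a proper, convex, lower semicontinuous function $\varphi$. Then (1.1) is a mixed variational inequality. The mapping $A$ need not be a gradient.

Let $J_{M,\lambda}=(I+\lambda M)^{-1}$. Theorem 3.1 of [1] concerns the scheme
$$\begin{cases}
z_n=t_nx_0+(1-t_n)TJ_{M,\lambda_n}(x_n-\lambda_nAx_n),\\
C_n=\{v:\|z_n-v\|^2\le\|x_n-v\|^2+t_n(\|x_0\|^2+2\langle x_n-x_0,v\rangle)\},\\
Q_n=\{v:\langle x_n-v,x_n-x_0\rangle\le0\},\\
x_{n+1}=P_{C_n\cap Q_n}x_0,
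\end{cases}\tag{1.2}$$
where $t_n\in(0,1)$ and $t_n\to0$. It gives $x_n\to P_\Omega x_0$ when $\Omega\neq\emptyset$, $T$ is nonexpansive, $A$ is $\alpha$-inverse-strongly monotone and
$$0<a\le\lambda_n\le b<2\alpha. \tag{1.3}$$
The projection step goes back to Haugazeau [2]; see also [3–5].

Other strongly convergent forward-backward schemes appear in [6,7]. Tseng's correction [8] removes inverse-strong monotonicity. The best approximation method of [9] admits resolvent parameters in any compact subinterval of $(0,\infty)$, and [10] is a recent inexact framework with Haugazeau steps.

Vanishing parameters have also been studied. The proximal point algorithm converges weakly if $\sum\lambda_n^2=\infty$ [11]. Averaging [12] and Tikhonov regularization [13] can handle smaller, nonsummable parameters. For convex minimization, Güler's accelerated method [14] makes the function values converge if $\sum\sqrt{\lambda_n}=\infty$. Lower bounds for resolvent methods are proved in [15,16]. Their examples depend on the number of steps, so they do not exclude convergence on each fixed problem.

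In this paper we find the weakest replacement for (1.3) over all methods. Put
$$\gamma_n=\min\{\lambda_n,1/\lambda_n\},$$
and consider the condition
$$\sum_n\gamma_n=\infty\ \text{ in case (I)},\qquad\sum_n\sqrt{\gamma_n}=\infty\ \text{ in case (II)}. \tag{1.4}$$

* **Sufficiency (Theorem 3.1).** If (1.4) holds and $\Omega\ne\emptyset$, a hybrid scheme converges strongly to $P_\Omega x_0$. Here $A$ need only be monotone and uniformly continuous on bounded sets, and $T$ quasi-nonexpansive with $I-T$ demiclosed at zero.
* **Necessity (Theorem 4.1).** If (1.4) fails and $\dim H=\infty$, no method whose only information on $M$ is one value of each $J_{M,\lambda_n}$, in order, converges for all $M$ in the class. This holds even for weak convergence, with $T=I$ and $A$ a multiple of $I$.

For example, $\lambda_n=n^s$ satisfies (1.4) exactly when $|s|\le1$ in case (I), and exactly when $|s|\le2$ in case (II). No regularity of $\{\lambda_n\}$ is required. To our knowledge, the necessity is new, and so is the sufficiency for parameters that tend to infinity or, in case (II), are summable.

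Our scheme differs from (1.2), which can fail under (1.4) (Remark 3.1). It chooses the forward step separately from $\lambda_n$, and it may use many resolvent evaluations between two projections. We claim no rate of convergence.

Several ingredients are borrowed. The error measure in Lemma 3.1 is that of Solodov and Svaiter [17], and the cut for $A+M$ and the step test follow [8,17]. The update in case (II) is a primal-dual symmetric form of proximal acceleration [14,18]. The first series in (1.4) is the one in the Müntz–Szász theorem [19]. It also occurs in the convergence theory of the ADI iteration for matrix equations [20], and our update in case (I) is a nonlinear analogue of an ADI step. Section 4 uses the resisting oracle idea of [21], with thresholds against randomization as in [22].

## 2. Preliminaries

Strong and weak convergence are written $\to$ and $\rightharpoonup$. The graph of $M$ is $G(M)$. For a nonempty closed convex set $C$, the projection $z=P_Cx$ is characterized by $z\in C$ and $\langle x-z,v-z\rangle\le0$ for all $v\in C$.

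The mapping $A$ is *$\alpha$-inverse-strongly monotone* if $\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y$. Such a mapping is monotone and Lipschitz continuous. A mapping that is uniformly continuous on bounded sets is bounded on bounded sets.

The mapping $T$ is *quasi-nonexpansive* if $\|Tx-p\|\le\|x-p\|$ for all $x\in H$ and $p\in F(T)$. We call $I-T$ *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $x=Tx$.

**Lemma 2.1** [23]. *Let $M$ be maximal monotone.*

1. *$J_{M,\lambda}$ is single-valued, everywhere defined and nonexpansive. Conversely, a monotone $N$ with $I+\lambda N$ onto for some $\lambda>0$ is maximal.*
2. *If $A:H\to H$ is monotone and continuous, then $A+M$ is maximal monotone, and its zero set is closed and convex.*
3. *The set $D=\overline{\operatorname{dom}M}$ is convex, and $J_{M,\lambda}x\to P_Dx$ as $\lambda\to0$. If $M^{-1}0\ne\emptyset$, then $J_{M,\lambda}x\to P_{M^{-1}0}x$ as $\lambda\to\infty$.*
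4. *If $T$ is quasi-nonexpansive, then $F(T)$ is closed and convex. If $T$ is nonexpansive, then $I-T$ is demiclosed at zero.*

**Definition 2.1.** Let $\{\lambda_n\}_{n\ge1}\subset(0,\infty)$. At step $n$, a *$\{\lambda_n\}$-method* does three things:

* it chooses a query $\xi_n\in H$ as a function of the earlier answers $v_1,\dots,v_{n-1}$;
* it receives the answer $v_n=J_{M,\lambda_n}\xi_n$;
* it outputs a point of $H$ that is a function of $v_1,\dots,v_n$.

These functions may depend in any way on $x_0$, $A$, $T$ and $\{\lambda_n\}$, but not on $M$. In a *randomized* method they also depend on a point of a probability space. For randomized methods we assume that $H$ is separable and that the functions are jointly measurable.

**Definition 2.2.** In case (I), a triple $(y,m,\varepsilon)\in H\times H\times[0,\infty)$ is *admissible* if $m\in My$ and $\varepsilon=0$. In case (II), it is *admissible* if
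$$\Gamma(y,m):=\varphi(y)+\varphi^*(m)-\langle y,m\rangle\le\varepsilon,$$
where $\varphi^*$ is the convex conjugate of $\varphi$.

The function $\Gamma$ is nonnegative, is convex in each variable separately, and vanishes exactly on $G(\partial\varphi)$.

**Lemma 2.2.** *If $(y,m,\varepsilon)$ is admissible and $(v,w)\in G(M)$, then*
$$\varepsilon+\langle v-y,w-m\rangle\ge0. \tag{2.1}$$
*In case (II), the left side is an upper bound for both $\Gamma(v,m)$ and $\Gamma(y,w)$.*

**Proof.** In case (I) this is monotonicity. In case (II), use $\Gamma(v,w)=0$ and $\Gamma\ge0$ in the identity
$$\Gamma(v,m)+\Gamma(y,w)=\Gamma(y,m)+\Gamma(v,w)+\langle v-y,w-m\rangle.\qquad\square$$

## 3. Strong convergence theorem

We first show how one value of $J_{M,\lambda}$ improves an approximation of $J_{M,\mu}u$, for any $\lambda,\mu>0$. The error of an admissible triple is measured by
$$E_{u,\mu}(y,m,\varepsilon)=\|r\|^2+2\mu\varepsilon,\qquad r=u-y-\mu m.$$
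Put $h=\sqrt{\lambda/\mu}$ and $\tau=\min\{h,1/h\}$. Let $c=2\lambda/(\lambda+\mu)$ in case (I), and $c=h$ in case (II). Compute
$$\xi=y+\lambda m+cr,\qquad v=J_{M,\lambda}\xi,\qquad w=(\xi-v)/\lambda,$$
and put $a=v-y$, $b=w-m$. The *update with parameter $\lambda$* is
$$(y^+,m^+,\varepsilon^+)=\begin{cases}
(v,\ w,\ 0)&\text{in case (I)},\\
\big(v,\ m+\tau b,\ (1-\tau)(\varepsilon+\langle a,b\rangle)\big)&\text{in case (II)},\ h\le1,\\
\big(y+\tau a,\ w,\ (1-\tau)(\varepsilon+\langle a,b\rangle)\big)&\text{in case (II)},\ h>1.
\end{cases}\tag{3.1}$$
No value of $\varphi$ or $\varphi^*$ is used.

**Lemma 3.1.** *The updated triple is admissible. If $E$ and $E^+$ are the values of $E_{u,\mu}$ before and after the update, then*
$$E^+\le\Big(\frac{\lambda-\mu}{\lambda+\mu}\Big)^2E\le(1-\tau^2)E\ \text{ in case (I)},\qquad E^+\le(1-\tau)E\ \text{ in case (II)}.$$

**Proof.** We have $w\in Mv$ and $a+\lambda b=cr$. Write $r^+=u-y^+-\mu m^+$.

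In case (I), admissibility is clear, and
$$r^+=\frac{\lambda+\mu}{2\lambda}(a+\lambda b)-a-\mu b=\frac{\mu-\lambda}{2\lambda}(a-\lambda b).$$
Since $\langle a,b\rangle\ge0$, we have $\|a-\lambda b\|\le\|a+\lambda b\|=c\|r\|$. Hence
$$\|r^+\|\le\frac{|\lambda-\mu|}{\lambda+\mu}\|r\|=\frac{1-\tau^2}{1+\tau^2}\|r\|.$$

In case (II), separate convexity and $\Gamma(v,w)=0$ give
$$\Gamma(v,m+\tau b)\le(1-\tau)\Gamma(v,m),\qquad\Gamma(y+\tau a,w)\le(1-\tau)\Gamma(y,w).$$
So the new triple is admissible by Lemma 2.2. Put $a'=a/h$ and $b'=h\mu b$. Then $r=a'+b'$ and $\langle a',b'\rangle=\mu\langle a,b\rangle$. Moreover, $r^+=(1-\tau)a'$ if $h\le1$, and $r^+=(1-\tau)b'$ if $h>1$. In either event,
$$E^+\le(1-\tau)\big(\|a'\|^2+\|b'\|^2+2\langle a',b'\rangle+2\mu\varepsilon\big)=(1-\tau)E.\qquad\square$$

**Theorem 3.1.** *Let $A:H\to H$ be monotone and uniformly continuous on bounded sets, and let $M$ be as in case (I) or (II). Let $T:H\to H$ be quasi-nonexpansive with $I-T$ demiclosed at zero, and suppose that $\Omega\ne\emptyset$. Let $\{\lambda_n\}_{n\ge1}\subset(0,\infty)$ satisfy (1.4), and let $t_k\in(0,1)$ with $t_k\to0$.*

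*Start from $x_0\in H$, $\mu_0=1$ and the triple $(y,(x_0-y)/\lambda_1,0)$, where $y=J_{M,\lambda_1}x_0$. For $k=0,1,\dots$, carry out the following stage.*

*(a) Put $u_k=x_k-\mu_kAx_k$. Apply (3.1) to the current triple with $u=u_k$ and $\mu=\mu_k$, each time with the next unused $\lambda_n$. Do this at least once, and stop when*
$$E_{u_k,\mu_k}\le\mu_k^2t_k^2. \tag{3.2}$$
*Call the resulting triple $(y_k,m_k,\varepsilon_k)$.*

*(b) Put $g_k=m_k+Ay_k$ and*
$$\begin{cases}
C_k=\{v\in H:\langle g_k,v-y_k\rangle\le\varepsilon_k,\ \|Tx_k-v\|\le\|x_k-v\|\},\\
Q_k=\{v\in H:\langle x_k-v,x_k-x_0\rangle\le0\},\\
x_{k+1}=P_{C_k\cap Q_k}x_0.
\end{cases}$$

*(c) If $2\mu_k\|Ax_k-Ay_k\|>\|x_k-y_k\|$, put $\mu_{k+1}=\mu_k/2$. Otherwise put $\mu_{k+1}=\mu_k$.*

*Then every stage is finite and $x_k\to P_\Omega x_0$.*

With the latest $x_k$ as output, this is a $\{\lambda_n\}$-method. Besides its resolvent evaluations, a stage needs two values of $A$, one value of $T$ and a projection onto the intersection of at most three half-spaces. No constant of $A$ has to be known.

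**Proof.** *Step 1. The scheme is well defined.* For fixed $\mu\le1$,
$$\min\{\lambda_n/\mu,\mu/\lambda_n\}\ge\mu\gamma_n.$$
By Lemma 3.1, an update in stage $k$ multiplies the error by at most $1-\mu_k\gamma_n$ in case (I), and by at most $1-\sqrt{\mu_k\gamma_n}$ in case (II). By (1.4), the test (3.2) is met after finitely many updates.

The set $\Omega$ is closed and convex by Lemma 2.1. Let $p\in\Omega$. Since $-Ap\in Mp$, inequality (2.1) gives
$$\langle y_k-p,m_k+Ap\rangle\ge-\varepsilon_k. \tag{3.3}$$
Adding $\langle y_k-p,Ay_k-Ap\rangle\ge0$ yields $\langle g_k,p-y_k\rangle\le\varepsilon_k$. As $T$ is quasi-nonexpansive, $\Omega\subset C_k$.

We have $Q_0=H$. If $\Omega\subset Q_k$, then $x_{k+1}$ exists, and the characterization of the projection gives $\Omega\subset C_k\cap Q_k\subset Q_{k+1}$.

*Step 2. Basic estimates.* Put $x^*=P_\Omega x_0$. Both $x^*$ and $x_{k+1}$ lie in $Q_k$, so
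$$\|x^*-x_k\|^2\le\|x^*-x_0\|^2-\|x_k-x_0\|^2, \tag{3.4}$$
$$\|x_{k+1}-x_k\|^2\le\|x_{k+1}-x_0\|^2-\|x_k-x_0\|^2.$$
Thus $\|x_k-x_0\|$ increases to a finite limit, and $x_{k+1}-x_k\to0$. Since $x_{k+1}\in C_k$,
$$\|x_k-Tx_k\|\le2\|x_k-x_{k+1}\|\to0. \tag{3.5}$$

Let $r_k=u_k-y_k-\mu_km_k$. By (3.2), $\|r_k\|\le\mu_kt_k$ and $\varepsilon_k\le t_k^2$. Multiplying (3.3), with $p=x^*$, by $\mu_k$ gives
$$\|y_k-x^*\|^2\le\langle y_k-x^*,\ x_k-x^*-\mu_k(Ax_k-Ax^*)-r_k\rangle+\mu_k\varepsilon_k.$$
Hence $\{y_k\}$ is bounded, and so is $\{Ay_k\}$. We also have
$$\mu_kg_k=x_k-y_k-\mu_k(Ax_k-Ay_k)-r_k. \tag{3.6}$$

*Step 3. Along a subsequence, $x_k-y_k\to0$ and $g_k\to0$.* Suppose first that $\mu_k$ is halved infinitely often, so that $\mu_k\to0$. Along the indices at which it is halved,
$$\|x_k-y_k\|<2\mu_k\|Ax_k-Ay_k\|\to0.$$
Along the same indices, (3.6) and uniform continuity give
$$\|g_k\|\le3\|Ax_k-Ay_k\|+t_k\to0.$$

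Otherwise, for all large $k$ we have $\mu_k=\mu$ and $2\mu\|Ax_k-Ay_k\|\le\|x_k-y_k\|$. Then (3.6) gives
$$\mu\|g_k\|\le\tfrac32\|x_k-y_k\|+\mu t_k,$$
so $\{g_k\}$ is bounded. By (3.6) and $x_{k+1}\in C_k$,
$$\tfrac12\|x_k-y_k\|^2-\|r_k\|\,\|x_k-y_k\|\le\mu\langle g_k,x_k-y_k\rangle\le\mu\varepsilon_k+\mu\|g_k\|\,\|x_k-x_{k+1}\|.$$
The right side tends to zero. So $x_k-y_k\to0$, and then $g_k\to0$.

*Step 4. Strong convergence.* Pass to a further subsequence with $x_k\rightharpoonup z$. Then $y_k\rightharpoonup z$ along it, and $z\in F(T)$ by (3.5). For $(v,f)\in G(A+M)$, inequality (2.1) and the monotonicity of $A$ give
$$\langle y_k-v,g_k-f\rangle\ge-\varepsilon_k.$$
In the limit, $\langle z-v,-f\rangle\ge0$. Since $A+M$ is maximal monotone, $z\in\Omega$. Therefore
$$\|x^*-x_0\|\le\|z-x_0\|\le\lim_k\|x_k-x_0\|.$$
By (3.4), the whole sequence converges strongly to $x^*$. $\square$

**Remark 3.1.** The scheme (1.2) can fail whenever $\sum\lambda_n^2<\infty$, for every choice of $\{t_n\}$. Take $H=\mathbb R^2$, $A=0$, $M(a,b)=(-b,a)$, $T(a,b)=(a,0)$ and $x_0=(1,0)$. Then $\Omega=\{0\}$.

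Suppose that $x_n=(s_n,0)$ with $0<s_n\le1$. The point $w_n=TJ_{M,\lambda_n}x_n$ equals $x_n/(1+\lambda_n^2)$. The right side of the inequality defining $C_n$ equals
$$(1-t_n)\|x_n-v\|^2+t_n\|x_0-v\|^2+t_n\|x_n\|^2.$$
Hence $C_n\cap Q_n$ contains $0$ and $w_n$. It is also symmetric about the first axis. So $x_{n+1}=(s_{n+1},0)$ with $s_n/(1+\lambda_n^2)\le s_{n+1}\le1$, and $\inf s_n>0$.

## 4. Converse theorem

When (1.4) fails, we construct a family of operators that give the same answers but have different solutions. In the next lemma, subscripts on vectors denote coordinates in $\ell^2$.

**Lemma 4.1.** *Consider case (I) or (II). Suppose that (1.4) fails and that $\lambda_n\ne1$ for all $n$. Then there are numbers $\delta_k>0$, continuous maps $R_n:\mathbb R^n\to\mathbb R^n$, a nondegenerate interval $\Theta$, and maximal monotone mappings $N_\theta$ on $\ell^2$, $\theta\in\Theta$, with the following properties.*

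*(a) The points $J_{N_\theta,1}0$ are pairwise distinct.*

*(b) If $z\in\ell^2$ and $|z_k|\le\delta_k$ for all $k\ge n$, then for every $\theta\in\Theta$,*
$$z-J_{N_\theta,\lambda_n}z=(R_n(z_1,\dots,z_n),0,0,\dots).$$

*(c) In case (II), each $N_\theta$ is the subdifferential of a proper, convex, lower semicontinuous function.*

**Proof.** For (b) it suffices to show that the left side vanishes beyond coordinate $n$, is independent of $\theta$, and is determined by $z_1,\dots,z_n$. We may then fix one $\theta$ and define $R_n$ by the first $n$ coordinates of $(I-J_{N_\theta,\lambda_n})(z_1,\dots,z_n,0,\dots)$. This map is continuous.

*Common notation.* Put $h_k=\lambda_k$ in case (I), and $h_k=\sqrt{\lambda_k}$ in case (II). Then $h_k\neq1$ and $\sum\min\{h_k,1/h_k\}<\infty$. Hence the products
$$B_0=1,\qquad B_k=\prod_{j=1}^k\frac{h_j-1}{h_j+1}$$
satisfy $|B_k|\downarrow B$ for some $B\in(0,1)$.

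For a real sequence $s=(s_k)_{k\ge0}$ and $k\ge1$, define
$$Y(s)_k=\sqrt{h_k}\,(s_k-s_{k-1}),\qquad W(s)_k=\frac{s_k+s_{k-1}}{\sqrt{h_k}}.$$
For any two sequences $s,s'$,
$$Y(s)_kW(s')_k+Y(s')_kW(s)_k=2(s_ks'_k-s_{k-1}s'_{k-1}). \tag{4.1}$$
Put $p=Y((B_k))$ and $p'=Y((1/B_k))$. The relation $(h_k+1)B_k=(h_k-1)B_{k-1}$ gives $W((B_k))=-p$ and $W((1/B_k))=p'$. Summing (4.1) with $s=s'$, we get
$$\|p\|^2=1-B^2,\qquad\|p'\|^2=B^{-2}-1.$$
In particular, $p,p'\in\ell^2$, $p\ne0$ and $p\ne p'$.

Let $\kappa=B^2/4$, and choose $c_k,\delta_k>0$ such that
$$\sum_kc_k\le\kappa,\qquad\sum_k\delta_k^2\le\kappa^2,\qquad2\delta_k\le c_k\min\{h_k^{1/2},h_k^{3/2}\}. \tag{4.2}$$
Write $S_c(t)=\operatorname{sign}(t)\max\{|t|-c,0\}$. This function is nonexpansive, satisfies $|S_c(t)|\le|t|$ and $|S_c(t)-t|\le c$, and is the derivative of the convex function $\frac12S_c(t)^2$.

*Case (I).* Let $G$ be the set of pairs $(y,m)\in\ell^2\times\ell^2$ of the form
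$$y_k=\sqrt{h_k}\,(\sigma_k-s_{k-1})+\eta_k,\qquad m_k=\frac{\sigma_k+s_{k-1}}{\sqrt{h_k}}, \tag{4.3}$$
where $(\sigma_k)_{k\ge1}$ is finitely supported and
$$s_0=1,\qquad s_k=S_{c_k}(\sigma_k),\qquad|\eta_k|\le\delta_k,\qquad\eta_km_k=\delta_k|m_k|.$$
Let $\Delta$ denote the difference between the data of two such pairs. Then $\Delta s_0=0$, $|\Delta s_k|\le|\Delta\sigma_k|$ and $\Delta\eta_k\Delta m_k\ge0$. Consequently
$$\langle\Delta y,\Delta m\rangle=\sum_k\big((\Delta\sigma_k)^2-(\Delta s_{k-1})^2+\Delta\eta_k\Delta m_k\big)\ge0,$$
so $G$ is monotone. The same computation for a single pair gives $\langle y,m\rangle\ge-1$.

Since $p_k=\sqrt{h_k}(B_k-B_{k-1})=-(B_k+B_{k-1})/\sqrt{h_k}$, we have
$$(y_k-\eta_k-m_k)p_k=2(s_{k-1}B_{k-1}-\sigma_kB_k).$$
Summation and (4.2) yield
$$\langle y-m,p\rangle=2-2\sum_{k\ge1}(\sigma_k-s_k)B_k+\langle\eta,p\rangle\ge2-3\kappa.$$
Thus, for $\theta>0$ and $(y,m)\in G$,
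$$\langle y-\theta p,m+\theta p\rangle\ge-1+\theta(2-3\kappa)-\theta^2(1-B^2).$$
At $\theta=1$ the right side equals $B^2-3\kappa>0$, so it is positive on an interval $\Theta$ around $1$. For $\theta\in\Theta$, let $N_\theta$ be a maximal monotone extension of $G\cup\{(\theta p,-\theta p)\}$, which exists by Zorn's lemma. Then $J_{N_\theta,1}0=\theta p$, and (a) follows.

Now let $z$ be as in (b). Starting from $s_0=1$, define successively
$$a_k=z_k+2\sqrt{h_k}\,s_{k-1},\qquad m_k=\frac{S_{\delta_k}(a_k)}{h_k+h_n},\qquad\eta_k=a_k-S_{\delta_k}(a_k),$$
$$\sigma_k=\sqrt{h_k}\,m_k-s_{k-1},\qquad s_k=S_{c_k}(\sigma_k).$$
Define $y$ by (4.3). Then $|\eta_k|\le\delta_k$, $\eta_km_k=\delta_k|m_k|$ and $y+h_nm=z$.

Coordinate $n$ of the last equation reads $z_n=2\sqrt{h_n}\,\sigma_n+\eta_n$. Hence $|\sigma_n|\le\delta_n/\sqrt{h_n}\le c_n$, so $s_n=0$. By induction, $m_k=\sigma_k=s_k=0$ for all $k>n$. Therefore $(y,m)\in G$, and
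$$z-J_{N_\theta,\lambda_n}z=\lambda_nm$$
for every $\theta$. Since $m_1,\dots,m_n$ depend only on $z_1,\dots,z_n$, this proves (b).

*Case (II).* For $y\in\ell^2$, let $s(y)$ be the unique sequence with $s_0=1$ and $Y(s)=y$. Each $s_k(y)$ is a continuous affine function of $y$. Put $K=\{\eta:|\eta_k|\le\delta_k\text{ for all }k\}$ and
$$\psi(y)=\sum_{k\ge1}\Big(\tfrac12W(s(y))_k^2+c_k|s_k(y)|\Big),\qquad\varphi(v)=\min_{\eta\in K}\psi(v-\eta).$$
The function $\psi$ is proper, convex and lower semicontinuous. So is $\varphi$, because $K$ is convex and compact.

Let $z$ be as in (b). We have $J_{\partial\varphi,\lambda_n}z=y+\eta$ whenever $(y,\eta)\in\ell^2\times K$ minimizes
$$\lambda_n\psi(y)+\tfrac12\|z-y-\eta\|^2.$$
For fixed $y$, the best $\eta$ satisfies $z_k-y_k-\eta_k=S_{\delta_k}(z_k-y_k)$. It remains to minimize $\sum_kf_k(s_{k-1},s_k)$ over $s=s(y)$, where
$$f_k(a,b)=\frac{\lambda_n}{2h_k}(a+b)^2+\tfrac12S_{\delta_k}\big(z_k-\sqrt{h_k}(b-a)\big)^2+\lambda_nc_k|b|.$$
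Each $f_k$ is convex and nonnegative, and $f_k(0,0)=0$ for $k>n$.

Since $\lambda_n=h_n^2$, the derivative of the first two terms of $f_n(a,\cdot)$ at zero is
$$h_na-\sqrt{h_n}\,S_{\delta_n}(z_n+\sqrt{h_n}\,a).$$
By (4.2), its absolute value is at most $2\delta_n\sqrt{h_n}\le\lambda_nc_n$. Hence $f_n(a,b)\ge f_n(a,0)$ for all $a,b$.

A minimizer is therefore obtained by setting $s_k=0$ for $k\ge n$ and minimizing the continuous coercive function $\sum_{k\le n}f_k$ over $s_1,\dots,s_{n-1}$. This problem involves only $z_1,\dots,z_n$. So, for $v=J_{\partial\varphi,\lambda_n}z$, the vector $z-v$ vanishes beyond coordinate $n$ and is determined by $z_1,\dots,z_n$. Moreover,
$$v=Y(s)+\eta,\qquad\varphi(v)=\psi(Y(s))\ge\tfrac12\|W(s)\|^2, \tag{4.4}$$
where $s$ is finitely supported, $s_0=1$ and $\|\eta\|\le\kappa$.

We now modify $\varphi$ without changing these resolvent values. For $\theta\in[0,1]$, put
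$$q_\theta=\theta p+(1-\theta)p',\qquad d_\theta=-\theta p+(1-\theta)p',$$
$$L_\theta(x)=4\theta-2-\tfrac12\|d_\theta\|^2-\kappa\|q_\theta\|-\langle q_\theta,x\rangle.$$
Let $\varphi_\theta=\max\{\varphi,L_\theta\}$ and $N_\theta=\partial\varphi_\theta$. Then (c) holds.

The sequence $s'_k=-\theta B_k+(1-\theta)/B_k$ has $Y(s')=d_\theta$, $W(s')=q_\theta$ and $s'_0=1-2\theta$. For $s$ as in (4.4), summing (4.1) gives
$$\langle Y(s),q_\theta\rangle+\langle d_\theta,W(s)\rangle=4\theta-2.$$
It follows that
$$\varphi(v)\ge\langle d_\theta,W(s)\rangle-\tfrac12\|d_\theta\|^2\ge L_\theta(v).$$
Thus $\varphi_\theta\ge\varphi$, with equality at $v$. So $v$ also minimizes $\lambda_n\varphi_\theta+\frac12\|z-\cdot\|^2$, which proves (b).

Finally, $s_k(q_\theta)=\theta B_k+(1-\theta)/B_k$ and $W(s(q_\theta))=d_\theta$. Using $\varphi\le\psi$, we obtain
$$L_\theta(q_\theta)-\varphi(q_\theta)\ge4\theta-2-\|d_\theta\|^2-\|q_\theta\|^2-\kappa\Big(\|q_\theta\|+\theta+\frac{1-\theta}{B}\Big).$$
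The right side is continuous in $\theta$ and is at least $2B^2-2\kappa>0$ at $\theta=1$. It is therefore positive on some interval $\Theta=[\theta_0,1]$ with $\theta_0<1$. For $\theta\in\Theta$, the affine minorant $L_\theta$ touches $\varphi_\theta$ at $q_\theta$. Hence $-q_\theta\in N_\theta q_\theta$, that is, $J_{N_\theta,1}0=q_\theta$. Since $p\ne p'$, (a) follows. $\square$

**Theorem 4.1.** *Let $\dim H=\infty$. Consider case (I) or (II), and suppose that (1.4) fails. Choose any $\mu>0$ different from all $\lambda_n$, and let $A=I/\mu$, $T=I$ and $x_0\in H$.*

*For every deterministic $\{\lambda_n\}$-method there is an $M$ of the given class such that $\Omega$ is a single point and the outputs do not converge weakly to it.*

*If $H$ is separable, then for every randomized $\{\lambda_n\}$-method and every $\rho\in(0,1)$ there is such an $M$ for which weak convergence to that point has probability less than $\rho$.*

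For $\mu\ge\alpha$, these data satisfy all the operator hypotheses of [1].

**Proof.** We treat both statements together, using a one-point probability space for a deterministic method. Condition (1.4) also fails for $\{\lambda_n/\mu\}$. Apply Lemma 4.1 to that sequence, and fix an orthonormal sequence in $H$.

We construct distinct members $e_1,e_2,\dots$ of the orthonormal sequence, together with a reference run of the method. Suppose that $e_1,\dots,e_{n-1}$ and the random answers $v_1,\dots,v_{n-1}$ are defined. They determine the random queries $\xi_1,\dots,\xi_n$. An orthonormal sequence tends weakly to zero, and pointwise convergence implies convergence in probability. So we can choose a new, nonrandom member $e_n$ with
$$\mathbb P\Big(\max_{i\le n}|\langle\xi_i,e_n\rangle|>\delta_n\Big)<2^{-n}\rho.$$
Define the next answer by
$$v_n=\xi_n-\sum_{k=1}^nR_n\big(\langle\xi_n,e_1\rangle,\dots,\langle\xi_n,e_n\rangle\big)_k\,e_k.$$
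The event
$$\mathcal E=\{|\langle\xi_n,e_k\rangle|\le\delta_k\text{ whenever }k\ge n\}$$
has probability greater than $1-\rho$.

Let $U:\ell^2\to H$ be the isometry $Uz=\sum z_ke_k$, and put $M_\theta=\mu^{-1}UN_\theta U^*$. This mapping is monotone. Substitution shows that, for all $\xi\in H$ and $\lambda>0$,
$$J_{M_\theta,\lambda}\xi=\xi-U(I-J_{N_\theta,\lambda/\mu})U^*\xi. \tag{4.5}$$
So $M_\theta$ is maximal. In case (II), its graph is contained in that of $\partial(\mu^{-1}\varphi_\theta\circ U^*)$, and the two are equal by maximality.

For $M=M_\theta$, the set $\Omega$ consists of the single point
$$x^\theta=J_{M_\theta,\mu}0=UJ_{N_\theta,1}0.$$
These points are pairwise distinct by Lemma 4.1(a).

On $\mathcal E$, formula (4.5), Lemma 4.1(b) and induction on $n$ show that the actual run for every $M_\theta$ is the reference run. The events that the reference outputs converge weakly to $x^\theta$, $\theta\in\Theta$, are pairwise disjoint and uncountable in number. So one of them has probability zero. For that $\theta$, the actual outputs converge weakly to $x^\theta$ with probability at most $1-\mathbb P(\mathcal E)<\rho$. $\square$

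The assumption on the dimension cannot be omitted. The next method makes unrestricted use of $A$ and $T$, as Definition 2.1 allows, and is not meant for computation.

**Proposition 4.1.** *Let $\dim H<\infty$. For every positive sequence $\{\lambda_n\}$, some $\{\lambda_n\}$-method converges to $P_\Omega x_0$ for all $A$, $M$, $T$ as in Theorem 3.1.*

**Proof.** By Theorem 3.1 we may assume that $\sum\gamma_n<\infty$. Then a subsequence of $\{\lambda_n\}$ tends to $0$ or to $\infty$, and we use only those steps.

Suppose that it tends to $0$. Query each point of a countable dense set $X\subset H$ infinitely often. This gives pairs $(y_i,m_i)\in G(M)$, where $y_i$ is the answer to $\xi_i$ and $m_i=(\xi_i-y_i)/\lambda_i$. We claim that
$$\langle z-y_i,w-m_i\rangle\ge0\ \text{ for all }i\quad\Longrightarrow\quad w\in Mz. \tag{4.6}$$

Let $(z,w)$ satisfy the premise. By Lemma 2.1(3), the $y_i$ are dense in $D=\overline{\operatorname{dom}M}$. Multiplying the premise by $\lambda_i$ and taking limits gives $\langle z-P_D\xi,\xi-P_D\xi\rangle\le0$ for $\xi\in X$. Letting $\xi\to z$, we get $z\in D$.

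Fix $(v,f)\in G(M)$ and finitely many $(a_j,b_j)\in G(M)$ such that the $a_j$ have the same affine hull as $D$. For $\theta\in(0,1)$, the set $\frac{1-\theta}2(z+v)+\theta\operatorname{conv}\{a_j\}$ lies in $D$ and has nonempty interior in that affine hull. So it contains some
$$y_i=\tfrac{1-\theta}2(z+v)+\theta\sum_j\beta_ja_j,\qquad\beta_j\ge0,\quad\sum_j\beta_j=1.$$
Add the monotonicity inequalities between $(y_i,m_i)$ and the pairs $(z,w)$, $(v,f)$, $(a_j,b_j)$, with these weights. The terms in $m_i$ cancel, leaving
$$\tfrac{1-\theta}2\big(\langle z-y_i,w\rangle+\langle v-y_i,f\rangle\big)+\theta\sum_j\beta_j\langle a_j-y_i,b_j\rangle\ge0.$$
Letting $\theta\to0$ gives $\langle z-v,w-f\rangle\ge0$. Maximality now proves (4.6).

If the subsequence tends to $\infty$, apply the same argument to $M^{-1}$, using $J_{M^{-1},1/\lambda}x=x-\lambda^{-1}J_{M,\lambda}(\lambda x)$. This again gives pairs in $G(M)$ satisfying (4.6).

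At each step, output a point nearest to $x_0$ in the closed set
$$\{z\in F(T):\langle z-y_i,-Az-m_i\rangle\ge0\text{ for all pairs obtained so far}\}.$$
By (4.6), these sets decrease to $\Omega$. The outputs lie within distance $\|P_\Omega x_0-x_0\|$ of $x_0$, and all their cluster points lie in $\Omega$. Hence they converge to $P_\Omega x_0$. $\square$

## 5. Applications

We apply the two theorems to the proximal point problem, where $A=0$ and $T=I$. Large parameters are then harmless. Part (ii) below shows that Güler's condition [14] is the exact condition for approximating a minimizer by any method.

**Theorem 5.1.** *Let $\dim H=\infty$, $x_0\in H$ and $\{\lambda_n\}\subset(0,\infty)$.*

*(i) There is a $\{\lambda_n\}$-method that converges strongly to $P_{M^{-1}0}x_0$ for every maximal monotone $M$ with a zero if and only if $\sum\lambda_n=\infty$.*

*(ii) There is a $\{\lambda_n\}$-method that converges strongly to $P_{\operatorname{argmin}\varphi}x_0$ for every proper, convex, lower semicontinuous $\varphi$ with a minimizer if and only if $\sum\sqrt{\lambda_n}=\infty$.*

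*If the series in (i), respectively (ii), converges, then every deterministic method fails to converge even weakly to the solution for some strongly monotone $M$, respectively some strongly convex $\varphi$.*

**Proof.** Suppose that the relevant series diverges. If $\{\lambda_n\}$ is bounded, then (1.4) holds, and Theorem 3.1 applies with $A=0$ and $T=I$. If it is unbounded, query $x_0$ at every step and output the answer belonging to the largest parameter so far. These outputs converge to the required point by Lemma 2.1(3).

Suppose that the series converges. Put $\lambda_n'=\lambda_n/(1+\lambda_n)\in(0,1)$. Condition (1.4) fails for $\{\lambda_n'\}$, and
$$J_{M+I,\lambda_n}\xi=J_{M,\lambda_n'}\Big(\frac{\xi}{1+\lambda_n}\Big).$$
Thus a $\{\lambda_n\}$-method for finding the zero of $M+I$ is a $\{\lambda_n'\}$-method for (1.1) with $A=I$. Theorem 4.1, with $\mu=1$, supplies an $M$ on which it fails. The mapping $M+I$ is strongly monotone, and in case (II) it is the subdifferential of a strongly convex function. $\square$
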